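\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}
\newcommand{\GradVar}{\mathrm{GradVar}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\nK}[1]{\lVert #1\rVert_{\mathrm{K}}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}

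\title{A Sum of Squares Is Enough:\\
A Short Proof of the Gradient Variance Formula\\
for Lie Algebra Supported Ans\"atze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using only the spectral theorem and the invariance of Haar measure, we give a
short proof of the formula of Fontana \emph{et al.} for the gradient variance
of a parameterized quantum circuit whose observable belongs to its dynamical
Lie algebra (DLA). The proof covers every compact connected Lie group and every
finite-dimensional unitary representation in one pass. We regard the gradient
as an entry of a random matrix with one block for each simple ideal of the DLA.
Symmetry gives all entries of a block the same mean square, while the sum of
their squares is not random: it is the squared Killing norm of the generator on
that ideal. Dividing by the number of entries gives the formula. The argument
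needs no second-moment operator, Schur orthogonality relations,
complexification, Casimir operator or structure constants.
\end{abstract}

\section{Introduction}

Variational quantum algorithms train a parameterized quantum circuit (PQC) by
passing measured expectation values to a classical optimizer~\cite{cerezo}.
They become impractical when the gradient at a random starting point has a
variance that is exponentially small in the number of qubits, a situation
called a barren plateau (BP)~\cite{mcclean}. Larocca \emph{et al.} conjectured
that this variance is governed by the dimension of the circuit's dynamical Lie
algebra (DLA)~\cite{larocca}.

For observables in the DLA, the conjecture was settled independently by Fontana
\emph{et al.}~\cite{fontana}, who found the exact variance of the gradient, and
by Ragone \emph{et al.}~\cite{ragone}, who found that of the cost. Later work
has reached observables outside the DLA~\cite{diaz,alcantara,xie}. These
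derivations first determine second moments of the group action, through Schur
orthogonality or the invariants of a tensor square, and then contract them with
the data of the circuit.

In this work we prove the main theorem of Ref.~\cite{fontana} without either
step. We apply symmetry to the variance itself, viewed as a quadratic form in
the state and in the observable. This allows both operators to be replaced by
basis elements of the DLA. After summing over those elements, the integrand no
longer depends on the random circuit, so there is no integral left to compute.
The argument uses one classical lemma, which we prove in a few lines.

\section{Results}

\subsection{General Framework}

We adopt the setting and terminology of Ref.~\cite{fontana}. A PQC
$\bU(\boldsymbol\theta)$ is a product of gates $e^{-\theta_j\bH_j}$ with
skew-Hermitian generators $\bH_j$, and its DLA is the real Lie algebra they
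generate. A state $\rho$ and a Hermitian observable $\bO$ define the cost
$\Tr\{\bU(\boldsymbol\theta)\rho\,\bU(\boldsymbol\theta)^\dagger\bO\}$.

\begin{definition}[Lie algebra supported ansatz]
A PQC with observable $\bO$ is a \emph{Lie algebra supported ansatz} (LASA) if
its DLA contains $i\bO$.
\end{definition}

A partial derivative of the cost inserts a commutator with one generator
between two parts of the circuit. For deep circuits, the two parts are modeled
as independent Haar-random elements of a compact group. Independent $2$-designs
for that group give the same variance, since only two moments are involved.

\subsection{Representation Theoretic Notation}
\label{sec:notation}

Let $G$ be a compact connected Lie group with Lie algebra $\g$ and Haar
probability measure $\mu$. Let $\phi$ be a unitary representation of $G$ on a
finite-dimensional space $V$, and write $\bU_g=\phi(g)$. Real orthogonal
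matrices are regarded as unitary ones, and $\phi$ need not be faithful. The
role of the DLA is played by $d\phi(\g)$. The formula is stated in terms of the
standard decomposition~\cite[Chapter~IV]{knapp}
\begin{equation}
\label{eq:reductive}
\g=\mathfrak{c}\oplus\bigoplus_\alpha\g_\alpha,
\qquad d_\alpha:=\dim\g_\alpha,
\end{equation}
where $\mathfrak c$ is the center and the $\g_\alpha$ are simple (in
particular, nonabelian) ideals.

The space $\mathfrak u(V)$ of skew-Hermitian operators has the real inner
product $\langle\bA,\bB\rangle=-\Tr(\bA\bB)$, whose norm is the Frobenius norm
$\nF{\cdot}$. We write $\bA_\g$ and $\bA_\alpha$ for the orthogonal projections
of $\bA$ onto $d\phi(\g)$ and $d\phi(\g_\alpha)$. Hermitian operators are
projected after multiplication by $i$, so that $i\rho_\alpha=(i\rho)_\alpha$.
If $\bH=d\phi(h)$ and $h_\alpha$ is the component of $h$ in $\g_\alpha$, the
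\emph{Killing norm} is given by
\begin{equation}
\label{eq:killing}
\nK{\bH_\alpha}^2=-\Tr\big(\ad_{h_\alpha}^2\big),
\end{equation}
with the trace taken on $\g_\alpha$.

\begin{definition}[Abstracted gradient]
For $\bH\in d\phi(\g)$ and $g^+,g^-\in G$, set
\begin{equation}
\label{eq:gradient}
\partial\langle\bO\rangle_\rho
:=\Tr\big\{\bU_{g^-}^\dagger\rho\,\bU_{g^-}
\big[\bH,\bU_{g^+}\bO\,\bU_{g^+}^\dagger\big]\big\}.
\end{equation}
We denote its variance under $(g^+,g^-)\sim\mu^{\otimes2}$ by $\GradVar$.
\end{definition}

\subsection{Gradient Variance for LASA}

We can now state the theorem, which is Theorem~2.9 in the arXiv version of
Ref.~\cite{fontana}. Theorem~2.8 there, for simple groups, is the case of a
single summand.

\begin{theorem}[Compact group variance~\cite{fontana}]
\label{thm:main}
For every compact connected Lie group $G$, every finite-dimensional unitary
representation $\phi$, all $\bH,i\bO\in d\phi(\g)$ and every density matrix
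$\rho$, the abstracted gradient has mean zero and
\begin{equation}
\label{eq:main}
\GradVar=\sum_\alpha
\frac{\nK{\bH_\alpha}^2\,\nF{\bO_\alpha}^2\,\nF{\rho_\alpha}^2}{d_\alpha^2}.
\end{equation}
\end{theorem}

The proof, given in \emph{Methods}, never expands the commutator in
Equation~\eqref{eq:gradient}. It therefore handles any number of nested
commutators, including none.

\begin{corollary}[Derivatives of any order]
\label{cor:order}
Under the same hypotheses, let
\[
\ell(\theta)=\Tr\big\{\bU_{g^-}^\dagger\rho\,\bU_{g^-}\,
e^{\theta\bH}\,\bU_{g^+}\bO\,\bU_{g^+}^\dagger\,e^{-\theta\bH}\big\}.
\]
For every integer $m\ge0$, with each trace below taken on $\g_\alpha$,
\begin{equation}
\label{eq:order}
\Var\big[\ell^{(m)}(0)\big]=\sum_\alpha
\frac{(-1)^m\Tr\big(\ad_{h_\alpha}^{2m}\big)\,
\nF{\bO_\alpha}^2\,\nF{\rho_\alpha}^2}{d_\alpha^2}.
\end{equation}
\end{corollary}

For $m=0$ the trace equals $d_\alpha$, and we recover the cost variance
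$\sum_\alpha\nF{\bO_\alpha}^2\nF{\rho_\alpha}^2/d_\alpha$ of
Ref.~\cite{ragone} for a LASA.

\subsection{Interpretation of Results}

On the ideal $\g_\alpha$, commutation with the generator is a
$d_\alpha\times d_\alpha$ matrix. In an orthonormal basis, the squares of its
entries add up to $\nK{\bH_\alpha}^2$. The coefficient
$\nK{\bH_\alpha}^2/d_\alpha^2$ in Equation~\eqref{eq:main} is thus the
\emph{average squared entry} of this matrix. The two random parts of the
circuit rotate its rows and columns, which conserves the total and, in
expectation, spreads it evenly.

For example, take one qubit with $G=\mathrm{SU}(2)$, $\bH=-i\sigma_x/2$,
$\bO=\sigma_z$ and $\rho=|0\rangle\langle0|$. In the Pauli basis, commutation
with $\bH$ has two entries $\pm1$ and seven entries $0$. Since
$\nF{\bO}^2\nF{\rho_\g}^2=2\cdot\frac12=1$, we get $\GradVar=2/9$.

In general, each column of the matrix has norm at most $2\nop{\bH_\alpha}$, so
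the average squared entry is at most $4\nop{\bH_\alpha}^2/d_\alpha$. This is
the inverse dependence on dimension predicted in Ref.~\cite{larocca}.

\subsection{Comparison with Previous Approaches}
\label{sec:comparison}

The proof in Ref.~\cite{fontana} has three stages. First, for simple $G$, the
twirl $\int_G(\bU_g\bA\bU_g^\dagger)^{\otimes2}\,dg$ is shown to be a multiple
of the split Casimir operator. This uses Schur orthogonality and the
irreducibility of the complexified adjoint representation. Second, the tensor
square of the commutator is expanded into four terms, the twirl is applied
twice, and a sum of products of structure constants is identified with the
Killing form. Third, the twirl and the variance calculation are extended to
compact $G$, using the inequivalence of distinct simple ideals as
representations.

Our proof has no counterpart of the second stage, because the Killing norm
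appears directly as a conserved sum of squares. The first and third stages are
replaced by Lemma~\ref{lem:forms}, which involves no integration and treats all
ideals together. We keep the one-line argument of Ref.~\cite{fontana} for the
vanishing of the mean.

Ragone \emph{et al.}~\cite{ragone} obtain the cost variance by projecting onto
the invariants of $\g\otimes\g$, again expressed through Casimir elements, and
they remark that their results can be adapted to derivatives. Alc\^antara,
Morais and Chaves~\cite{alcantara} recover that formula from Schur
orthogonality on the full operator space. Leipold~\cite{leipold} gives the cost
and gradient variances within one irreducible sector of observables. Koutahi,
Kananian and Jacobsen~\cite{koutahi} combine Haar integration with identities
for invariant forms in their study of linear combinations of unitaries.

Both of our ingredients are classical. Lemma~\ref{lem:forms} is an instance of
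Schur's lemma for real symmetric operators, and its eigenspace proof is the one
used to show that a compact simple group has a unique bi-invariant metric up to
scale~\cite[Section~7]{milnor}. Its special case for trace forms already
appears in Ref.~\cite{fontana}, where it serves to define the index of a
representation. Fixing a constant by summing over an orthonormal basis is
familiar from the proof of Schur orthogonality~\cite{knapp} and from tight
frames formed by group orbits~\cite{vale}. What we add is the observation that
these two devices, applied to both arguments of the variance, already prove the
whole theorem.

\section{Discussion}

We have shown that the gradient variance of a LASA is determined by two facts:
it is invariant under separate rotations of the state and the observable, and
rotations conserve the sum of the squared entries of a matrix. The argument
also shows where the LASA hypothesis matters. Inside the DLA, invariant
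subspaces are ideals, and two ideals that fail to commute must intersect. This
excludes cross terms, even between isomorphic simple ideals. Outside the DLA, a
representation can occur several times, and cross terms do
arise~\cite{fontana,diaz}. We have not revisited the separate question, also
studied in Refs.~\cite{fontana,ragone}, of how deep a circuit must be to
approximate a $2$-design.

\medskip
\emph{Note on Ref.}~\cite{xie}: The closest recent derivation is due to Xie,
Szpankowski and Grama. Their Theorem~4.2 gives the gradient variance for
arbitrary observables and contains Theorem~\ref{thm:main} as a special case. It
already displays the squared Hilbert--Schmidt norm of $\ad_{\bH}$ on an
irreducible subspace, divided by the squared dimension. They reach it by
decomposing the complex operator space into irreducible representations,
aligning the bases of equivalent copies, and applying Schur orthogonality.
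Their result is more general than ours, while the proof below shows that none
of these steps is needed for a LASA.

\section{Methods}

This section contains the complete proofs. We first rewrite the gradient as a
matrix entry on the DLA, and then prove the lemma, the theorem and the
corollary.

\subsection{The Gradient as a Matrix Entry}

By simplicity, $d\phi$ is either zero or injective on each $\g_\alpha$. Indices
of the first kind contribute zero to Equation~\eqref{eq:main}, and we discard
them. Put $\fk=d\phi(\g)$, $\fz=d\phi(\mathfrak c)$ and
$\fk_\alpha=d\phi(\g_\alpha)\cong\g_\alpha$. Then
\begin{equation}
\label{eq:split}
\fk=\fz\oplus\bigoplus_\alpha\fk_\alpha
\end{equation}
is an orthogonal sum of commuting ideals. Indeed, $\fk_\alpha$ is spanned by
the brackets $[\bA,\bB]$ of its own elements, and
$\langle[\bA,\bB],\bC\rangle=\langle\bA,[\bB,\bC]\rangle=0$ for $\bC$ in any
other summand. The center of $\fk$ is $\fz$, since the $\fk_\alpha$ are simple.
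Fix an orthonormal basis $\mathcal B_\alpha$ of each $\fk_\alpha$.

On $\fk$, the map $\Ad_g\bA=\bU_g\bA\bU_g^\dagger$ is orthogonal and the map
$\ad_{\bH}\bA=[\bH,\bA]$ is skew-symmetric. As $G$ is connected, a subspace of
$\fk$ is preserved by all $\Ad_g$ exactly when it is an ideal (differentiate in
one direction and exponentiate in the other). Hence the random operator
\begin{equation}
T:=\Ad_{g^-}\circ\ad_{\bH}\circ\Ad_{g^+}
\end{equation}
preserves each $\fk_\alpha$ and vanishes on $\fz$. By cyclicity of the trace,
and because $T(i\bO)\in\fk$,
\begin{equation}
\label{eq:entry}
\partial\langle\bO\rangle_\rho
=\langle i\rho,T(i\bO)\rangle
=\langle i\rho_\g,T(i\bO)\rangle.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma lets us replace the argument of an invariant quadratic form
by basis elements.

\begin{lemma}
\label{lem:forms}
Let $q$ be a real quadratic form on $\fk$ that is invariant under every $\Ad_g$
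and vanishes on $\fz$. Then for all $\bA\in\fk$,
\begin{equation}
q(\bA)=\sum_\alpha\frac{\nF{\bA_\alpha}^2}{d_\alpha}
\sum_{\bE\in\mathcal B_\alpha}q(\bE).
\end{equation}
\end{lemma}

\begin{proof}
Write $q(\bA)=\langle\bA,S\bA\rangle$ with $S$ symmetric. By invariance, $S$
commutes with every $\Ad_g$, so its eigenspaces are ideals. They span $\fk$,
and $\fk_\alpha$ is nonabelian, so some eigenspace $W$ satisfies
\[
0\neq[\fk_\alpha,W]\subseteq\fk_\alpha\cap W.
\]
Simplicity forces $\fk_\alpha\subseteq W$. Thus $S$ acts on $\fk_\alpha$ as a
scalar $\lambda_\alpha$, and $q(\bE)=\lambda_\alpha$ for every
$\bE\in\mathcal B_\alpha$. Since the sum~\eqref{eq:split} is orthogonal and $q$
vanishes on $\fz$, we have
$q(\bA)=\sum_\alpha\lambda_\alpha\nF{\bA_\alpha}^2$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The average of $\Ad_{g^+}(i\bO)$ over $g^+$ is fixed by $G$. It is therefore
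central and is annihilated by $\ad_{\bH}$, so the gradient has mean zero. By
Equation~\eqref{eq:entry}, $\GradVar=Q(i\rho_\g,i\bO)$, where
\[
Q(\bA,\bB):=\mathbb E\big[\langle\bA,T\bB\rangle^2\big],
\qquad \bA,\bB\in\fk.
\]
The function $Q$ is a quadratic form in each argument, and it vanishes when
either argument lies in $\fz$. It is also invariant in each argument: replacing
$(\bA,\bB)$ by $(\Ad_a\bA,\Ad_b\bB)$ amounts to replacing $(g^-,g^+)$ by
$(a^{-1}g^-,g^+b)$, which preserves Haar measure. Applying
Lemma~\ref{lem:forms} to one argument and then to the other gives
\begin{equation}
\label{eq:symmetry}
\GradVar=\sum_{\alpha,\beta}
\frac{\nF{\rho_\alpha}^2\,\nF{\bO_\beta}^2}{d_\alpha d_\beta}\;
\mathbb E\Bigg[\sum_{\bE\in\mathcal B_\alpha}\sum_{\bF\in\mathcal B_\beta}
\langle\bE,T\bF\rangle^2\Bigg].
\end{equation}
The expression in brackets is the sum of the squared entries in the
$(\alpha,\beta)$ block of $T$. It is zero for $\alpha\neq\beta$. For
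$\alpha=\beta$, the orthogonal factors $\Ad_{g^\pm}$ do not change it, so for
every $g^+$ and $g^-$ it equals
\begin{equation}
\label{eq:squares}
\Tr_{\fk_\alpha}\big(\ad_{\bH}^{\mathsf T}\ad_{\bH}\big)
=-\Tr_{\fk_\alpha}\big(\ad_{\bH_\alpha}^2\big)
=\nK{\bH_\alpha}^2.
\end{equation}
Substituting this into Equation~\eqref{eq:symmetry} gives
Equation~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:order}}

\begin{proof}
Before Equation~\eqref{eq:squares}, the calculation of the mean and variance of
$\langle i\rho_\g,T(i\bO)\rangle$ used only that $\ad_{\bH}$ preserves each
$\fk_\alpha$ and vanishes on $\fz$. So for any linear map $M$ on $\fk$ with
these two properties,
\[
\Var\big[\langle i\rho_\g,\Ad_{g^-}M\Ad_{g^+}(i\bO)\rangle\big]
=\sum_\alpha\frac{\Tr_{\fk_\alpha}(M^{\mathsf T}M)\,
\nF{\bO_\alpha}^2\,\nF{\rho_\alpha}^2}{d_\alpha^2}.
\]
For $m\geq1$, take $M=\ad_{\bH}^m$. The random variable on the left is then
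$\ell^{(m)}(0)$, and $M^{\mathsf T}M=(-1)^m\ad_{\bH}^{2m}$. For $m=0$, take $M$
to be the orthogonal projection onto $\bigoplus_\alpha\fk_\alpha$. Since $G$
fixes $\fz$ pointwise, the random variable differs from $\ell(0)$ by a
constant, and $\Tr_{\fk_\alpha}(M^{\mathsf T}M)=d_\alpha$.
\end{proof}

\end{document}
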